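# Identifying and estimating the covariance of fragmented functional data without linear predictability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the covariance function of continuous random curves, each recorded on one random interval that is independent of the curve. We assume only that the supremum norm of a curve has a finite second moment and that every sufficiently short interval has a chance of being covered. We give a necessary and sufficient condition for the covariance function, or any single value of it, to be determined by the distribution of the data. The condition can hold even if the covariance near the diagonal has many positive semidefinite extensions. We extend the error bound of Delaigle, Hall, Huang and Kneip to nonlinear and two-sided prediction, and construct a data-driven estimator that is uniformly consistent whenever the covariance is identifiable. For bounded curves in an unknown set of dimension $d$, which are Lipschitz functions of their restrictions to suitable short intervals, a second estimator converges at the rate $n^{-1/2}+n^{-2/d}$. The exponent is optimal if the fragments cannot reach both ends of the domain and the constants defining the class are large enough.

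**Keywords:** identification, incomplete functional data, marginal problem, minimax rate, optimal matching.

## 1 Introduction

This paper is about estimating the covariance function $K$ of independent and identically distributed curves $X_1,\dots,X_n$ on an interval $\mathcal I$, when only a fragment of each curve is available. The pairs $(s,t)$ at which a curve can be seen jointly fill a region $\mathcal S$ around the diagonal of $\mathcal S_0=\mathcal I\times\mathcal I$. We ask exactly when the fragments determine $K$ outside $\mathcal S$.

One line of work asks when $K$ on $\mathcal S$ determines $K$ on $\mathcal S_0$. Descary and Panaretos (2019) used analyticity and finite rank. Delaigle, Hall, Huang and Kneip (2021), henceforth DHHK, showed in their Theorem 1 that it suffices for the curves to be linearly predictable from one short interval to the next. They also bounded the ambiguity left by imperfect prediction. Lin, Wang and Zhong (2021) worked within families of covariance functions assumed to be identifiable. The closest results to ours are those of Waghmare and Panaretos (2022, Theorem 5.1), who characterised uniqueness of the positive semidefinite extension when $\mathcal S$ is a finite union of squares. Waghmare and Panaretos (2023, Theorem 3.8) gave a dual criterion for general $\mathcal S$.

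These results use the fragments only through their second moments. For Gaussian curves nothing is lost, but in general much is. For example, let $X(t)=|t-\zeta|$ with $\zeta$ uniform on $[0,1]$. No proper band determines $K$, yet $K$ can be estimated at the rate $n^{-1/2}$ from arbitrarily short fragments, without knowing the model. Our context is therefore wider: we use the whole distribution of the fragments, and place no structural restriction on the competing processes.

Several ideas below have earlier sources. Extending fragments by adjoining other fragments goes back to Delaigle and Hall (2013, 2016), and gluing overlapping marginals to Vorob'ev (1962). Switches are a classical obstruction to uniqueness in marginal problems (Ryser, 1957; Kemperman, 1991), and in reconstructing a word from its subwords (Ukkonen, 1992). Our separation argument is in the spirit of Kellerer (1984). With finitely many possible intervals, our characterisation is close to these ideas. The main difficulty comes from a continuum of intervals, where the obstruction can sit at a random location that every fixed interval misses.

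Section 2 describes the model and two estimators. Section 3 gives the necessary and sufficient condition, which is our main result, and an improved error bound. Section 4 establishes consistency and convergence rates, and section 5 contains examples. Proofs are in the appendix.

## 2 Model and methodology

### 2.1 Model and data

Take $\mathcal I=[0,1]$. Write $\|x\|_J=\sup_{t\in J}|x(t)|$ and $\|x\|=\|x\|_{\mathcal I}$. The $X_i$ are independent copies of a process $X$ with law $P$ on $C(\mathcal I)$, mean $\mu$ and covariance $K$. We observe $(\mathcal I_i,X_i|_{\mathcal I_i})$, where the $\mathcal I_i$ are i.i.d. compact intervals independent of the curves. With $p(J)=\Pr(J\subset\mathcal I_1)$, we assume throughout that, for some $\delta\in(0,1]$,

$$E\|X\|^2<\infty,\qquad p(J)>0\ \text{ for every interval }J\subset\mathcal I\text{ of length at most }\delta. \tag{2.1}$$

Call a compact interval $J\subset\mathcal I$ a *window* if $p(J')>0$ for every compact interval $J'$ in its interior. Compact subintervals of windows are windows, and so are limits of windows. Let $\mathcal S$ be the union of the squares $J\times J$ over all windows.

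Let $P_J$ be the law of $X|_J$. A law $P'$ on $C(\mathcal I)$ is *compatible*, written $P'\in\mathcal C(P)$, if $P'_J=P_J$ for every window $J$. These are exactly the laws that give the data the same distribution as $P$ does. Indeed, the data determine $P_J$ when $p(J)>0$, and hence for all windows by continuity of the curves. Conversely, $\mathcal I_1$ is almost surely a window. Finitely many windows cover $\mathcal I$, so every compatible law has a finite covariance $K_{P'}$. The ambiguity that no amount of data can remove is

$$\omega(s,t)=\sup_{P'\in\mathcal C(P)}|K_{P'}(s,t)-K(s,t)|.$$

We say that $K$ is *identifiable* on a set if $\omega$ vanishes there.

A *chain* is a sequence of windows $W_k=[l_k,r_k]$, $k=1,\dots,Q$, with $0=l_1<\dots<l_Q$, $r_1<\dots<r_Q=1$ and $l_k<r_{k-1}$. Its *overlaps* are $O_k=[l_k,r_{k-1}]$, $k=2,\dots,Q$. For each chain we fix continuous weights $w_k\ge0$ that sum to one, with $w_k=0$ outside $W_k$.

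### 2.2 Method for estimating the covariance by splicing fragments

Let $N(W)=\{i:W\subset\mathcal I_i\}$, and let $\hat P_W$ be the empirical law of the $X_i|_W$ with $i\in N(W)$. Write $d_J$ for the quadratic Wasserstein distance between the restrictions of two laws to $J$, based on $\|\cdot\|_J$.

Given the data and a chain, draw a Markov sequence of indices $i_1,\dots,i_Q$ as follows. Each $i_k$ is uniform on $N(W_k)$. Subject to this, the joint law of $(i_{k-1},i_k)$ minimises the mean of $\|X_{i_{k-1}}-X_{i_k}\|_{O_k}^2$. Put

$$Y=\sum_{k=1}^Qw_kX_{i_k},\qquad \tilde K(s,t)=\operatorname{cov}\{Y(s),Y(t)\mid\text{data}\}. \tag{2.2}$$

Thus $\tilde K$ is a covariance function, computed from $Q-1$ transportation problems and matrix products.

To choose the chain, let $\mathcal D_\ell$ consist of the nondegenerate intervals $W$ with endpoints in $2^{-\ell}\mathbb Z$ and $N(W)\ne\emptyset$. Let $\Delta_\ell$ be the maximum of $d_{W\cap W'}(\hat P_W,\hat P_{W'})$ over intersecting $W,W'\in\mathcal D_\ell$. Let $\hat\ell$ be the largest $\ell\le\log_2n$ for which the maximal members of $\mathcal D_\ell$ form a chain and $\Delta_\ell\le4^{-\ell}$. We use that chain, and set $\tilde K=0$ if no $\ell$ qualifies.

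### 2.3 A bias-corrected estimator

To obtain fast rates, fix a chain and split $N(W)$ into $N'(W)$, containing the indices $i\le n/2$, and the remainder $N''(W)$.

For $k\ge2$ and a curve $x$ known on $O_k$, choose $i_k\in N'(W_k)$ so that $X_{i_k}$ is nearest to $x$ on $O_k$. Then choose $i_{k+1}\in N'(W_{k+1})$ so that $X_{i_{k+1}}$ is nearest to $X_{i_k}$ on $O_{k+1}$, and continue up to $i_Q$. Starting again from $x|_{O_k}$, choose $i_{k-1},\dots,i_1$ in the same way towards the left. Ties go to the smallest index. Define

$$x_k^-=\sum_{j<k}w_jX_{i_j},\qquad x_k^+=\sum_{j\ge k}w_jX_{i_j},\qquad x_1^-=x_{Q+1}^+=0.$$

Then $\hat x_k=x_k^-+w_kx+x_{k+1}^+$ reconstructs $x$ from $W_k$, and $\check x_k=x_k^-+x_k^+$ reconstructs it from $O_k$. Put $\check x_1=0$. With $(f\otimes g)(s,t)=f(s)g(t)$ and $H_k(x)=\hat x_k\otimes\hat x_k-\check x_k\otimes\check x_k$, our second estimator is

$$\bar K=\sum_{k=1}^Q\operatorname*{ave}_{i\in N''(W_k)}H_k(X_i)-\hat\mu\otimes\hat\mu,\qquad \hat\mu=\sum_{k=1}^Qw_k\operatorname*{ave}_{i\in N''(W_k)}X_i. \tag{2.3}$$

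We set $\bar K=0$ if any of the index sets is empty. Subtracting the overlap terms cancels the first-order reconstruction error, as in doubly robust estimation (Bang and Robins, 2005).

## 3 Identifiability

### 3.1 Introduction and basic setup

For $c\in\mathcal I$, let $B_c=[u_c,v_c]$ be the longest window with midpoint $c$. Since subintervals of windows are windows, the half-length of $B_c$ is a 1-Lipschitz function of $c$. Hence $u_c$ and $v_c$ are continuous and nondecreasing. Every window lies in some $B_c$. By maximality of $B_c$, for each $c$,

$$\text{every window lies in }[0,v_c]\text{ or in }[u_c,1]. \tag{3.1}$$

If $x=y$ on $B_c$, their *splice* $x\bowtie_cy$ is the curve equal to $x$ on $[0,v_c]$ and to $y$ on $[u_c,1]$. By (3.1), no window can distinguish the unordered pair $\{x,y\}$ from $\{x\bowtie_cy,\ y\bowtie_cx\}$.

**Definition 3.1.** Let $A\subset\mathcal I$. Two curves $x,y$ form an *$A$-switch* if, for some $c$, they agree on $B_c$, differ at a point of $A$ to the left of $B_c$, and differ at a point of $A$ to its right. A *switch* is an $\mathcal I$-switch.

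We must also say which curves are to be checked for switches. An arbitrary set of probability one will not do; see Example 3.

**Definition 3.2.** A *local carrier* of $X$ is a set $\{x\in C(\mathcal I):V(x)<\infty\}$, where

$$V(x)=\sum_{k\ge1}f_k(x|_{U_k}),\qquad E\,V(X)<\infty,$$

the $U_k$ are windows and the $f_k:C(U_k)\to[0,\infty]$ are Borel.

Whether a set is a local carrier depends only on the laws of the fragments.

### 3.2 Main identifiability results

**Theorem 1.** *Assume (2.1) and let $A\subset\mathcal I$. The following are equivalent.*

*a) $K$ is identifiable on $A\times A$.*

*b) All compatible laws give $\{X(t),t\in A\}$ the same finite-dimensional distributions.*

*c) $X$ has a local carrier that contains no $A$-switch.*

Taking $A=\{s,t\}$ settles the identifiability of a single value $K(s,t)$. Taking $A=\mathcal I$ shows that the covariance is identifiable if and only if $\mathcal C(P)=\{P\}$.

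Every compatible law has covariance $K$ on $\mathcal S$. So any condition that makes $K$ the unique extension from $\mathcal S$, including that of DHHK's Theorem 1b, implies c). If $X$ is Gaussian, every such extension is the covariance of a compatible Gaussian law, and c) with $A=\mathcal I$ is then equivalent to uniqueness of the extension. For other processes it can be strictly weaker; see Example 1.

We next bound $\omega$ when identifiability holds only approximately.

**Definition 3.3.** We say that $X$ on an interval $J^*$ is *$(D,\epsilon)$-predictable* from an interval $J$ if there are a map $T$ from bounded Borel functions on $J$ to bounded Borel functions on $J^*$, and a probability kernel $\nu_t$ from $J^*$ to $J$, such that for all $x,y$ and $t\in J^*$,

$$|Tx(t)-Ty(t)|^2\le D^2\int(x-y)^2\,d\nu_t,\qquad E\{X(t)-TX(t)\}^2\le\epsilon^2.$$

DHHK's linear predictability is the case $Tx(t)=\mu(t)+\int_J\ell_t(u)\{x(u)-\mu(u)\}\,du$ with $\int|\ell_t|\le D$, where $\nu_t$ has density proportional to $|\ell_t|$.

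**Theorem 2.** *Assume (2.1). Let $J_0,\dots,J_Q$ be intervals such that each $J_{k-1}\cup J_k$ lies in a window. For $k=1,\dots,Q$, suppose that $X$ on $J_k$ is $(D_k,\epsilon_k)$-predictable from $J_{k-1}$, and that $X$ on $J_{k-1}$ is $(D'_k,\epsilon'_k)$-predictable from $J_k$. Then, for $s\in J_0$ and $t\in J_Q$,*

$$\omega(s,t)\le2\sum_{1\le j<k\le Q}\alpha_j\beta_k,\qquad \alpha_j=\epsilon_j'\prod_{i<j}D_i',\quad \beta_k=\epsilon_k\prod_{i>k}D_i. \tag{3.2}$$

*If all the predictors are linear, the same bound holds for $|L(s,t)-K(s,t)|$, where $L$ is any continuous covariance function equal to $K$ on $\mathcal S$.*

Prediction by the mean always gives $D_k'=0$ and $\epsilon_k'=\Theta_0$, where $\Theta_0^2=\sup_tK(t,t)$. The bound is then $2\Theta_0\sum_{k\ge2}\beta_k$. When each interval is predicted from the preceding one, DHHK's Theorem 1a gives $2\Theta_0\sum_{k\ge1}\beta_k$. Thus (3.2) contains that bound and extends it to nonlinear predictors. If the errors in both directions are at most $\epsilon$, it lowers the order from $\epsilon$ to $\epsilon^2$.

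#### 3.2.1 Finite number of windows

For a chain, Theorem 1 leads to a condition on conditional distributions.

**Corollary 1.** *Assume (2.1), fix a chain, and consider the following condition:*

*(3.3) for each $k\ge2$, almost surely, the conditional law of $X$ given $X|_{O_k}$ is degenerate on $[0,l_k]$ or on $[r_{k-1},1]$.*

*This condition implies that $K$ is identifiable on $\mathcal S_0$. If every window lies in a member of the chain, it is also necessary.*

In contrast with the linear criterion of Waghmare and Panaretos (2022), the dependence on $X|_{O_k}$ may be nonlinear, and the side that is determined may vary from curve to curve.

#### 3.2.2 Fragments of a common length

Let $\delta^*$ be the infimum of the $\lambda\in(0,1]$ for which $P$ is carried by a Borel set with the following property: any two of its curves that agree on an interval of length $\lambda$ agree everywhere on one side of that interval.

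**Corollary 2.** *Assume (2.1), and that the windows are exactly the compact intervals of length at most $\delta$. Then $K$ is identifiable on $\mathcal S_0$ if $\delta>\delta^*$, and is not if $\delta<\delta^*$.*

The case $\delta=\delta^*$ is decided by Theorem 1.

## 4 Theoretical properties of the estimators

The first estimator needs no assumption beyond (2.1).

**Theorem 3.** *Under (2.1), with probability one,*

$$\inf_{P'\in\mathcal C(P)}\ \sup_{\mathcal S_0}|\tilde K-K_{P'}|\to0.$$

*Hence $\limsup_n\sup_{A\times A}|\tilde K-K|\le\sup_{A\times A}\omega$ for every $A\subset\mathcal I$. If condition c) of Theorem 1 holds, $\tilde K$ is strongly and uniformly consistent on $A\times A$. If it fails, no estimator is consistent at every point of $A\times A$ under all the laws in $\mathcal C(P)$.*

Parts b) and c) of DHHK's Theorem 2 give convergence results in $L_1$ under linear predictability. Theorem 3 gives uniform results under the weakest possible condition.

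For rates, fix a chain with $Q\ge2$ and all $p(W_k)>0$, and an integer $d\ge1$. Let $\mathcal P(d,D,M)$ be the class of laws carried by some Borel set $\Gamma\subset\{x:\|x\|\le1\}$ such that

$$\|x-y\|\le D\|x-y\|_{O_k}\qquad(x,y\in\Gamma,\ k=2,\dots,Q), \tag{4.1}$$

and such that, for each $r\in(0,1]$, $\Gamma$ can be covered by at most $Mr^{-d}$ sets of diameter at most $r$. The estimator $\bar K$ uses none of $\Gamma$, $d$, $D$ and $M$. Below, $\|\cdot\|_2$ is the norm of $L_2(\mathcal S_0)$, and constants may depend on $d,D,M$, the chain and the law of $\mathcal I_1$.

**Theorem 4.** *Assume (2.1).*

*a) We have $\sup_{\mathcal P(d,D,M)}E\|\bar K-K\|_2\le C(n^{-1/2}+n^{-2/d})$.*

*b) Suppose that $\mathcal S\neq\mathcal S_0$, that $M\ge4^d$, and that $D$ exceeds a constant depending on $d$ and the chain. Then, for some $c>0$ and all large $n$,*

$$\inf_{\hat K}\ \sup_{\mathcal P(d,D,M)}E\|\hat K-K\|_2\ge c\max\{n^{-1/2},\ n^{-2/d}e^{-\sqrt{\log n}}\}.$$

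In the setting of b), the rate $n^{-1/2}$ is therefore attainable if and only if $d\le4$. For $d>4$ the exponent is determined, but a subpolynomial factor remains open. Projecting $\bar K$ in $L_2$ onto the positive semidefinite kernels does not increase its error.

These classes contain covariances of infinite rank. By contrast, the hypothesis of DHHK's Theorem 2a forces finite rank, since it makes $(X-\mu)|_{J_0}$ a fixed point of a compact operator. Theorem 4 complements that result, which covers every finite rank, and does not replace it.

**Remark 1.** Our methods use whole fragments, not just an estimator of $K$ on $\mathcal S$, and do not cover sparse noisy designs. Theorem 3 remains true, with the same proof, if the fragments are replaced by continuous reconstructions $\hat X_i$ such that $n^{-1}\sum_i\|\hat X_i-X_i\|_{\mathcal I_i}^2\to0$ almost surely.

## 5 Illustrations

In this section the windows are the compact intervals of length at most $\delta<1$.

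**Example 1** (identifiable, although the band does not determine $K$). Let $X(t)=|t-\zeta|$, with $\zeta$ uniform on $[0,1]$. Take $f,g\in C_c^\infty(0,1)$ with supports more than $\delta$ apart and $\int f''^2=\int g''^2=4$. The variables $f''(\zeta)/2$ and $g''(\zeta)/2$ are centred and orthonormal, and their covariances with $X(t)$ are $f(t)$ and $g(t)$. Hence $K-f\otimes f-g\otimes g$ is a covariance function. Adding $(f+g)\otimes(f+g)$ gives a second extension of $K$ from $\mathcal S$.

On the other hand, two curves with parameters $\zeta,\zeta'$ satisfy $\|x-y\|\le|\zeta-\zeta'|$. Factorising $x^2-y^2$ at the endpoints of an interval $O$ gives $\|x-y\|_O\ge|O|\,|\zeta-\zeta'|/2$. So Theorem 4a applies with $d=1$, for every $\delta$.

**Example 2** (an obstruction at a random location). Let $X(t)=\xi(\tau-t)_++\xi'(t-\tau-\delta)_+$. Here $\tau$ is uniform on $(0,1-\delta)$, $\xi$ and $\xi'$ are symmetric signs, and all three are independent. Any fixed interval of length $\delta$ almost surely determines the curve on one side of it. However, no window sees both signs. Replacing $\xi'$ by $\xi$ therefore gives a compatible law, with a different $K(0,1)$. So (3.3) does not extend naively to a continuum of windows.

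**Example 3** (why local carriers are needed). The following is a classical case of non-unique extension (see Feller, 1971, section XV.2). Let $Z$ be a centred stationary Gaussian process whose covariance has period $2\delta$ and equals $1-2|t|/\delta$ for $|t|\le\delta$. Let $X=(\xi+Z)/\sqrt2$, with $\xi$ standard normal and independent of $Z$. Then $X(t)+X(t+\delta)$ is constant in $t$, and the set of curves with this property contains no switch. Yet the Gaussian process with covariance $(1-|s-t|/\delta)_+$ is compatible with $X$ and has a different covariance.

## Appendix: proofs

For a compact interval $J=[u,v]$, write $x^J(t)=x\{(t\vee u)\wedge v\}$. The map $(u,v,x)\mapsto x^J$ is continuous. If $N\ge2/\delta$, consecutive intervals $B_{(k-1)/N}$ and $B_{k/N}$ intersect.

We also use the following observation. If finitely many compact intervals cover $\mathcal I$, restriction to them embeds $C(\mathcal I)$ as a closed subset of the product space. So a family of measures is tight as soon as its restrictions to these intervals are tight.

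### A.1 Two lemmas

**Lemma 1.** *Let $\nu$ be a measure on $C(\mathcal I)$ with $\nu_J\le P_J$ for every window $J$. Then there is a measure $\pi$ such that $\nu+\pi\in\mathcal C(P)$.*

*Proof.* The nonnegative measures $\pi_c=P_{B_c}-\nu_{B_c}$ have equal mass and agree on intersections. Let $N=2^j\ge2/\delta$. The interval $B_{k/N}$ meets the union of its predecessors in $B_{(k-1)/N}\cap B_{k/N}$. Gluing successively by conditional independence given these intersections yields a measure $\pi^N$ on $C(\mathcal I)$ with restrictions $\pi_{k/N}$, $k=0,\dots,N$.

The sequence $\pi^N$ is tight. A weak limit point $\pi$ has restriction $\pi_c$ for every dyadic $c$. Thus $x^{B_c}$ has the same law under $\nu+\pi$ and $P$ for dyadic $c$, and for all $c$ by continuity. ∎

**Lemma 2.** *Let $\Gamma$ be a Borel set carrying both $P$ and $P'$. Let $\rho$ be a Borel map from $\Gamma$ to a Polish space, with the same law under both. If $\varphi$ is bounded, Borel and constant on each fibre of $\rho$, then $\int_\Gamma\varphi\,dP=\int_\Gamma\varphi\,dP'$.*

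*Proof.* The images under $\rho$ of $\{\varphi>a\}$ and of its complement in $\Gamma$ are disjoint analytic sets. By Lusin's theorem, disjoint analytic sets are separated by a Borel set (Kechris, 1995, Theorem 14.7). So $\{\varphi>a\}$ is the inverse image of a Borel set, and has the same probability under $P$ and $P'$. ∎

### A.2 Proof of Theorem 1

Clearly b) implies a).

**Proof that c) implies b).** We may assume that $A$ is finite. Fix $P'\in\mathcal C(P)$, and let $\{V<\infty\}$ be the carrier in c).

*Step 1: a convenient carrier.* Since $\int V\,dP'=\int V\,dP<\infty$, there is a $\sigma$-compact set $\Gamma_1\subset\{V<\infty\}$ carrying both laws. Let $\Gamma_{j+1}$ be the set of all splices of pairs of curves in $\Gamma_j$. It contains $\Gamma_j$. It is $\sigma$-compact, being a continuous image of a closed subset of $[0,1]\times\Gamma_j^2$.

By (3.1), $V(x\bowtie_cy)\le V(x)+V(y)$. So $\Gamma=\bigcup_j\Gamma_j$ is $\sigma$-compact, is closed under splicing, and contains no $A$-switch. From now on all curves belong to $\Gamma$.

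*Step 2: a threshold for each curve.* Let $R_c$ be the set of $x$ such that every $y$ agreeing with $x$ on $B_c$ also agrees with it on $A\cap(v_c,1]$. Membership of $R_c$ depends only on $x|_{B_c}$. We claim the following.

(i) On $R_c$, $x|_{B_c}$ determines $x$ on $A\cap[u_c,1]$. Off $R_c$, it determines $x$ on $A\cap[0,v_c]$.

(ii) $R_c\subset R_{c'}$ for $c<c'$, and $R_1=\Gamma$.

(iii) The set $\{(c,x):x\in R_c\}$ is Borel.

The first half of (i) is the definition. For the second half, let $x\notin R_c$, and let $z$ agree with $x$ on $B_c$ but differ from it at a point of $A$ on the right. As there is no $A$-switch, $z=x$ at all points of $A$ on the left. Suppose that some $y$ agrees with $x$ on $B_c$ but differs from it at a point of $A$ on the left. Then $y=x$ at all points of $A$ on the right, so $y$ and $z$ form an $A$-switch. This is impossible.

For (ii), let $x\notin R_{c'}$, with witness $z$. The curve $x\bowtie_{c'}z$ lies in $\Gamma$ and equals $x$ on $[0,v_{c'}]\supset B_c$. It differs from $x$ at a point of $A$ beyond $v_{c'}$. Hence $x\notin R_c$. Also $R_1=\Gamma$, because $v_1=1$.

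For (iii), the triples $(c,x,z)$ in which $z$ witnesses $x\notin R_c$ form the intersection of a closed and an open subset of $[0,1]\times\Gamma^2$. This set is $\sigma$-compact, and so is its projection on $(c,x)$.

It follows that $\tau(x)=\inf\{c:x\in R_c\}$ is Borel.

*Step 3: the law on each side of the threshold is identified.* Put

$$\xi_c^+(x)=\big(x^{B_c},\{x(t\vee u_c)\}_{t\in A}\big),\qquad \xi_c^-(x)=\big(x^{B_c},\{x(t\wedge v_c)\}_{t\in A}\big).$$

We show that $(\tau,\xi_\tau^+)$ has the same law under $P$ and $P'$, and likewise $(\tau,\xi^-_\tau)$.

Let $\psi$ be bounded and continuous, and let $N\ge2/\delta$. Write $c_k=k/N$, $G_k=B_{c_{k-1}}\cap B_{c_k}=[u_{c_k},v_{c_{k-1}}]$ and $E_k=R_{c_k}\setminus R_{c_{k-1}}$. Define

$$\psi_k^+=\psi\big(c_k,x^{G_k},\{x(t\vee u_{c_k})\}_{t\in A}\big),\qquad \psi_k^-=\psi\big(c_k,x^{G_k},\{x(t\wedge v_{c_{k-1}})\}_{t\in A}\big).$$

By (ii),

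$$1_{E_k}\psi_k^+=1_{R_{c_k}}\psi_k^+-1_{R_{c_{k-1}}}\psi_k^+,\qquad 1_{E_k}\psi_k^-=1_{\Gamma\setminus R_{c_{k-1}}}\psi_k^--1_{\Gamma\setminus R_{c_k}}\psi_k^-.$$

By (i), each of the four terms on the right is determined by $x|_{B_c}$, where $c$ is the value in its indicator. Similarly, $1_{R_0}\psi(0,\xi_0^\pm)$ is determined by $x|_{B_0}$. By Lemma 2, the function

$$1_{R_0}\psi(0,\xi_0^\pm)+\sum_{k=1}^N1_{E_k}\psi_k^\pm$$

therefore has the same integral under $P$ and $P'$. On $E_k$ we have $c_{k-1}\le\tau\le c_k$. So this function converges boundedly to $\psi(\tau,\xi^\pm_\tau)$ as $N\to\infty$, which proves the claim.

*Step 4: conclusion.* Let $R=\{x:x\in R_{\tau(x)}\}$, which is Borel by (iii). Let $\varphi$ be a bounded Borel function of $x|_A$. Each of $(\tau,\xi_\tau^-)$ and $(\tau,\xi_\tau^+)$ determines whether $x\in R$. By (i), $1_R\varphi$ is constant on the fibres of the first map, and $1_{\Gamma\setminus R}\varphi$ is constant on the fibres of the second. Step 3 and Lemma 2 give $\int\varphi\,dP=\int\varphi\,dP'$.

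**Proof that a) implies c).** Fix a chain. For each $k$, choose increasing compact sets $C_{km}\subset C(W_k)$ whose union has $P_{W_k}$-probability one. The sets $\mathcal K_m=\{x:x|_{W_k}\in C_{km}\text{ for all }k\}$ are compact and increasing. Their union is $\{V_0<\infty\}$, where

$$V_0(x)=\sum_k\infty\cdot1\Big\{x|_{W_k}\notin\bigcup_mC_{km}\Big\},\qquad EV_0(X)=0.$$

Let $A_0$ be a countable dense subset of $A$. For $s<t$ in $A_0$, $m\ge1$ and $e=\pm1$, let $F$ be the compact set of $(c,x,y)\in[0,1]\times\mathcal K_m^2$ such that

$$s\le u_c,\quad v_c\le t,\quad x=y\text{ on }B_c,\quad e\{x(s)-y(s)\}\{x(t)-y(t)\}\ge1/m.$$

By continuity, every $A$-switch in $\{V_0<\infty\}$ occurs in one of these countably many sets.

Fix a nonempty $F$ and $\eta>0$. Let $\mathcal V$ be the convex set of finite sums $V(x)=\sum_kf_k(x|_{U_k})$ with $EV(X)\le\eta$, where the $U_k$ are windows and the $f_k$ are nonnegative, bounded and continuous. We claim that

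$$\text{some }V\in\mathcal V\text{ satisfies }V(x)+V(y)>1\text{ on }F. \tag{A.1}$$

Suppose not. The functions $V(x)+V(y)$ then form a convex subset of $C(F)$ that is disjoint from the open convex set $\{\phi:\min_F\phi>1\}$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\gamma$ on $F$ with $\int\{V(x)+V(y)\}\,d\gamma\le1$ for all $V\in\mathcal V$.

Let $\nu$ be $\eta$ times the sum of the laws of $x$ and $y$ under $\gamma$. Let $f\ge0$ be bounded and continuous on $C(J)$, where $J$ is a window. For any $a>\int f\,dP_J$ we have $\eta f/a\in\mathcal V$, so $\int f\,d\nu_J\le a$. Hence $\nu_J\le P_J$, and Lemma 1 gives a measure $\pi$ with $\nu+\pi\in\mathcal C(P)$.

Define $\nu'$ like $\nu$, using $x\bowtie_cy$ and $y\bowtie_cx$ in place of $x$ and $y$. By (3.1), $\nu'_J=\nu_J$ for every window, so $\nu'+\pi\in\mathcal C(P)$. These two compatible laws have the same mean. Their covariances at $(s,t)$ differ by

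$$\eta\int\{x(s)-y(s)\}\{x(t)-y(t)\}\,d\gamma\ne0.$$

This contradicts a), and proves (A.1).

Now list the nonempty sets $F$ as $F_1,F_2,\dots$, each appearing infinitely often. Let $V_j$ satisfy (A.1) for $F_j$ with $\eta=2^{-j}$, and put $V=\sum_{j\ge0}V_j$. (If every $F$ is empty, take $V=V_0$.) Then $EV(X)\le1$, and $V(x)+V(y)=\infty$ for every $A$-switch $(x,y)$. So $\{V<\infty\}$ is the required carrier. ∎

### A.3 Proof of Theorem 2

Let $T_k$ and $T_k'$ be the forward and backward predictors. Define $g_Q(x)=x(t)$, $g_{k-1}=g_k\circ T_k$, $f_0(x)=x(s)$ and $f_j=f_{j-1}\circ T_j'$. Both $f_k$ and $g_k$ are functions of $x|_{J_k}$.

Composing the kernels in Definition 3.3 shows that $g_k$ is Lipschitz in $L_2(\nu)$, with constant $\prod_{i>k}D_i$, for some probability measure $\nu$ on $J_k$. Hence

$$\Delta g_k=g_k(X)-g_{k-1}(X)=g_k(X)-g_k(T_kX)$$

has $L_2$ norm at most $\beta_k$. Similarly, $\Delta f_j=f_j(X)-f_{j-1}(X)$ has $L_2$ norm at most $\alpha_j$. Telescoping twice gives

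$$X(s)X(t)=f_0(X)g_0(X)+\sum_{k=1}^Qf_{k-1}(X)\,\Delta g_k-\sum_{j<k}\Delta f_j\,\Delta g_k.$$

Each of $f_0g_0$, $f_{k-1}\Delta g_k$, $\Delta f_j$ and $\Delta g_k$ depends on a single window, so it has the same law under every compatible law. The mean function is also common to these laws. By the Cauchy–Schwarz inequality, the last sum always has expectation at most $\sum_{j<k}\alpha_j\beta_k$ in absolute value. This proves (3.2).

If the predictors are linear, apply the same identity to a process with mean $\mu$ and covariance $L$, taking integrals in mean square. The moments just used then depend only on $\mu$ and on $L$ restricted to $\mathcal S$. ∎

### A.4 Proofs of the corollaries

We use a fact shown in Step 2 of section A.2. If any two members of a set of curves agree on the left or on the right of an interval, then they all agree on one and the same side.

Condition (3.3) is equivalent to the following:

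(∗) $P$ is carried by a $\sigma$-compact set $\Gamma$ in which two curves that agree on an overlap $O_k$ agree on one side of it.

Indeed, under (3.3), choose a degenerate side measurably for each value of $X|_{O_k}$, and keep only the curves taking the corresponding value on that side. Intersect over $k$ and pass to a $\sigma$-compact subset. Conversely, under (∗), the conditional law is almost surely carried by curves of $\Gamma$ that agree on $O_k$, and the fact above applies.

Assume (∗). The set $\Gamma^+=\{x:x|_{W_k}\in\Gamma|_{W_k}\text{ for all }k\}$ is a local carrier. We show that it equals $\Gamma$. Let $x\in\Gamma^+$, and suppose that $y\in\Gamma$ agrees with $x$ on $[0,r_{k-1}]$. Take $z\in\Gamma$ agreeing with $x$ on $W_k$. Then $y=z$ on $O_k$, and so on one side of it. Thus $y$ or $z$ agrees with $x$ on $[0,r_k]$. By induction, $x\in\Gamma$.

Next, suppose that $u_c>0$ and $v_c<1$. Let $k$ be the first index with $W_k\not\subset[0,v_c]$. By (3.1), $k\ge2$ and $O_k\subset B_c$. So $\Gamma$ contains no switch, and Theorem 1 gives identifiability.

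If every window lies in a member of the chain, then $O_k=B_c$ for its midpoint $c$. Identifiability then gives (∗) by Theorem 1. This proves Corollary 1.

For Corollary 2, the property defining $\delta^*$ persists when $\lambda$ increases. If $\delta>\delta^*$, it holds for some $\lambda<\delta$, and a chain with overlaps of length at least $\lambda$ satisfies (∗). Conversely, if $K$ is identifiable, Theorem 1 gives the property with $\lambda=\delta$, so $\delta\ge\delta^*$. ∎

### A.5 Proof of Theorem 3

On a Polish space, quadratic Wasserstein convergence is equivalent to weak convergence together with uniform integrability of squared distances to a fixed point (Villani, 2009, Theorem 6.9). By the strong law, almost surely $d_W(\hat P_W,P)\to0$ for every dyadic interval $W$ with $p(W)>0$. Almost surely, no dyadic interval with $p(W)=0$ is ever covered. We work on these events.

Fix $\ell$ with $2^{1-\ell}\le\delta$. Eventually $\mathcal D_\ell$ contains all grid intervals of length $2^{1-\ell}$, so its maximal members form a chain. Moreover $\Delta_\ell\to0$. Hence $\hat\ell\to\infty$.

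Let $\tilde P_n$ be the conditional law of $Y$ given the data. A point in $W_j\cap W_k$ lies in all the intervening overlaps, so

$$\|Y-X_{i_k}\|_{W_k}\le\sum_{j=2}^Q\|X_{i_{j-1}}-X_{i_j}\|_{O_j}.$$

Every $W\in\mathcal D_{\hat\ell}$ lies in some $W_k$, and $Q\le2^{\hat\ell}$. Therefore

$$d_W(\tilde P_n,\hat P_W)\le Q\Delta_{\hat\ell}\le2^{-\hat\ell}.$$

It follows that $d_W(\tilde P_n,P)\to0$ for every dyadic $W$ with $p(W)>0$.

Finitely many such intervals cover $\mathcal I$. So the $\tilde P_n$ are tight, and $\|x\|^2$ is uniformly integrable under them. Every subsequence thus has a further subsequence converging in $d_{\mathcal I}$ to some law $P'$. This law agrees with $P$ on those dyadic intervals, and hence on all windows by continuity. So $P'\in\mathcal C(P)$. Convergence in $d_{\mathcal I}$ implies uniform convergence of covariances, which proves the first assertion.

The remaining assertions follow from Theorem 1, since compatible laws generate identically distributed data. ∎

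### A.6 Proof of Theorem 4

**Part a).** For $x\in\Gamma$, put

$$\varrho(x)=\max_k\min_{i\in N'(W_k)}\|x-X_i\|,$$

with value 2 if an index set is empty. This quantity involves the complete curves and is used only in the proof.

Consider one nearest-neighbour step, from $y\in\Gamma$ to $y'$, across an overlap $O$. Some candidate $z$ satisfies $\|z-x\|\le\varrho(x)$. By (4.1),

$$\|y'-y\|\le D\|y'-y\|_O\le D\|z-y\|\le D\{\varrho(x)+\|y-x\|\}.$$

Thus $\|y'-x\|+\varrho(x)\le(D+1)\{\|y-x\|+\varrho(x)\}$. Starting from $y=x$, every selected curve is within $(D+1)^Q\varrho(x)$ of $x$. The same then holds for every $\hat x_k$, and for $\check x_k$ with $k\ge2$.

By construction, $\sum_{k\ge1}\hat x_k-\sum_{k\ge2}\check x_k=x$. Expanding the products gives

$$\sum_{k=1}^QH_k(x)-x\otimes x=\sum_{k=1}^Q(\hat x_k-x)\otimes(\hat x_k-x)-\sum_{k=2}^Q(\check x_k-x)\otimes(\check x_k-x).$$

The right side is bounded by $C\varrho(x)^2$.

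Condition on the intervals and on the first half of the curves. Each average in (2.3) is then an average of bounded i.i.d. terms. Since every $p(W_k)$ is positive, the averages contribute $O(n^{-1/2})$ to the risk, and empty index sets have exponentially small probability. Hence

$$E\|\bar K-K\|_2\le C\{n^{-1/2}+E\varrho(X)^2\},$$

where $X$ is independent of the sample.

Partition $\Gamma$ into at most $Mr^{-d}$ Borel sets $G$ of diameter at most $r$. With $p_0=\min_kp(W_k)$,

$$\Pr\{\varrho(X)>r\}\le Q\sum_GP(G)\{1-p_0P(G)\}^{\lfloor n/2\rfloor}\le Cr^{-d}/n.$$

We may replace $d$ by $d'=\max(d,4)$ in this bound. Integrating then gives $E\varrho(X)^2\le Cn^{-2/d'}$, which proves a).

**Part b).** For the term $n^{-1/2}$, let $X$ be the constant function 0 or 1, taking the value 1 with probability $1/4$ or $1/4+n^{-1/2}/4$. The two sample laws have bounded Kullback–Leibler divergence, and the covariances differ by order $n^{-1/2}$. Le Cam's two-point bound applies.

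This settles $d\le4$, so let $d>4$. We use two priors with matching moments, following the method of Lepski, Nemirovski and Spokoiny (1999).

*The curves.* Since $\mathcal I$ is not a window, there is an $\eta>0$ such that no window meets both $[0,\eta]$ and $[1-\eta,1]$, and no overlap meets either. Take continuous functions $e_L,e_R$ of supremum norm one, supported in these two intervals. Put

$$q=\lceil\sqrt{\log n}\rceil,\qquad m=\lceil n^{1+1/q}\rceil,\qquad 1/h=\lceil(m2^q)^{1/d}\rceil.$$

Then $m2^q\le4ne^{2\sqrt{\log n}}$, so $h^2\ge cn^{-2/d}e^{-\sqrt{\log n}}$.

In the grid $\{h,2h,\dots,1\}^d$, choose $m$ disjoint cells of $2^q$ sites each. Given signs $\sigma_\zeta,\sigma'_\zeta$ at each site $\zeta$, consider the curves

$$x(t)=\varsigma\Big\{\frac1{2d}\sum_{j=1}^d\zeta_jt^{j-1}+\frac h4\sigma_\zeta e_L(t)+\frac h4\sigma'_\zeta e_R(t)\Big\},\qquad\varsigma=\pm1.$$

Distinct curves have parameters $\varsigma\zeta$ at some distance $\Delta\ge h$ in the maximum norm. The distance between the curves is at most $3\Delta/2$. On each overlap it is at least a constant times $\Delta$, since monomials are linearly independent there. So every law on these curves belongs to $\mathcal P(d,D,M)$.

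*The priors.* Let $z_k=2^{-k}$ for $k=0,\dots,q$, and let $\lambda_k=\prod_{j\ne k}z_j/(z_j-z_k)$. These are Lagrange weights, so $\sum_k\lambda_k\Pi(z_k)=\Pi(0)$ for every polynomial $\Pi$ of degree at most $q$. Moreover,

$$|\lambda_k|\le2^{-(q-k)}\prod_{i\ge1}(1-2^{-i})^{-2}.$$

Hence $\Lambda=\sum_k|\lambda_k|$ is bounded by an absolute constant.

We define two priors, indexed by $\pm$, independently in each cell. Draw $k$ with probability $|\lambda_k|/\Lambda$, and set $\kappa=\pm\operatorname{sign}\lambda_k$. Declare a uniformly random subset of $2^k$ sites to be active. Give the sites independent symmetric signs $\sigma_\zeta$, and put $\sigma'_\zeta=\kappa\sigma_\zeta$. The law $P$ then picks a uniform cell, a uniform active site in that cell, and an independent symmetric sign $\varsigma$. It has mean zero.

*Separation.* The monomials, $e_L$ and $e_R$ are linearly independent. So there are fixed functions $\phi_L,\phi_R\in L_2(\mathcal I)$ that extract the coefficients of $e_L$ and $e_R$. Then

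$$\theta(K):=\iint K\,(\phi_L\otimes\phi_R)=h^2\bar\kappa/16,$$

where $\bar\kappa$ is the average of $\kappa$ over the cells. Under the two priors, $\bar\kappa$ has mean $\pm1/\Lambda$ and variance at most $1/m$.

*Indistinguishability.* For each fragment, reveal its interval, $\varsigma$ and the site $\zeta$. Also reveal $\sigma_\zeta$ if the interval meets $[0,\eta]$, and $\sigma'_\zeta$ if it meets $[1-\eta,1]$. This determines the fragment, and no fragment reveals both signs. Condition on the intervals, the $\varsigma$'s and the cell labels, whose joint law does not depend on the prior. The cells are then independent.

Consider a cell with $N\le q$ observations, and an outcome involving $j$ distinct sites. Writing $(a)_j$ for the falling factorial, the probability of this outcome given $(k,\kappa)$ is

$$\frac{(2^k)_j}{(2^q)_j}\,2^{-kN}g(\kappa)=\frac{\Pi(z_k)\,g(\kappa)}{(2^q)_j},\qquad \Pi(z)=z^{N-j}\prod_{i=1}^{j-1}(1-iz).$$

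Here $g(\kappa)$ is the probability of the revealed signs given the sites. The probabilities of the outcome under the two priors therefore differ by

$$\frac{g(1)-g(-1)}{\Lambda\,(2^q)_j}\sum_k\lambda_k\Pi(z_k)=\frac{g(1)-g(-1)}{\Lambda\,(2^q)_j}\,\Pi(0).$$

If $j<N$, then $\Pi(0)=0$. If $j=N$, no site has both of its signs revealed, so $g(1)=g(-1)$. In both cases the difference vanishes.

The total variation distance between the two mixtures is thus at most the probability that some cell receives more than $q$ observations. For large $n$, this is at most

$$m\binom n{q+1}m^{-q-1}\le\frac1{(q+1)!}\le\frac16.$$

*Conclusion.* For any estimator $\hat K$, the sign of $\theta(\hat K)$ is a test between the priors. Under one of them, it errs with probability at least $5/12$. By Chebyshev's inequality, $\pm\bar\kappa\ge1/(2\Lambda)$ with probability tending to one. So under that prior,

$$|\theta(\hat K)-\theta(K)|\ge h^2/(32\Lambda)$$

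with probability at least $5/12-o(1)$. Since $\theta$ is a bounded linear functional on $L_2(\mathcal S_0)$, part b) follows. ∎

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61, 962–973.

Delaigle, A. and Hall, P. (2013). Classification using censored functional data. *J. Amer. Statist. Assoc.* 108, 1269–1283.

Delaigle, A. and Hall, P. (2016). Approximating fragmented functional data by segments of Markov chains. *Biometrika* 103, 779–799.

Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *J. Amer. Statist. Assoc.* 116, 1383–1401.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika* 106, 145–160.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley.

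Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 399–432.

Kemperman, J. H. B. (1991). Sets of uniqueness and systems of inequalities having a unique solution. *Pacific J. Math.* 148, 275–301.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Lin, Z., Wang, J.-L. and Zhong, Q. (2021). Basis expansions for functional snippets. *Biometrika* 108, 709–726.

Ryser, H. J. (1957). Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9, 371–377.

Ukkonen, E. (1992). Approximate string-matching with $q$-grams and maximal matches. *Theoret. Comput. Sci.* 92, 191–211.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* 7, 147–163.

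Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. *Ann. Statist.* 50, 3281–3306.

Waghmare, K. G. and Panaretos, V. M. (2023). The positive-definite completion problem. arXiv:2309.10143.
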